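# Why Is Synchronous SGD Nearly Optimal? A Proof by One Summation

Claude

*Autonomous unpublished manuscript*

## Abstract

Begunov and Tyurin (2026) proved that, for arbitrary fixed worker speeds, $m$-Synchronous SGD attains the optimal time complexity up to a factor $\mathcal O(\log(n+1))$. Their proof locates the minimizers of two complexity formulas and relates them through a case analysis. We prove the same theorem, in all regimes, by summing a single inequality over the workers. The argument has no cases and needs no information about either minimizer. It also loses no constant factors, which lets us determine the exact worst-case ratio of the two formulas.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $n$ workers access $f$ through stochastic gradients $\nabla f(x;\xi)$, each computed with a fresh independent sample $\xi$. The task is to produce an $\varepsilon$-stationary point, that is, a random vector $\bar x$ with $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon$. The assumptions are those of Begunov and Tyurin (2026).

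**Assumption 1.1.** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 1.2.** The function $f$ is bounded below by some $f^*\in\mathbb R$. For the starting point $x^0$, put $\Delta:=f(x^0)-f^*$.

**Assumption 1.3.** There is $\sigma>0$ such that, at every $x$, we have $\mathbb E_\xi[\nabla f(x;\xi)]=\nabla f(x)$ and $\mathbb E_\xi\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

We take $\Delta>0$, since otherwise $x^0$ is already a minimizer. Throughout,
$$\rho:=\frac{\sigma^2}{\varepsilon},\qquad H_m:=\sum_{i=1}^m\frac1i .$$

**Known methods.** Asynchronous SGD (Tsitsiklis et al., 1986) and Rennala SGD (Tyurin and Richtárik, 2023) let fast workers contribute more gradients than slow ones. In $m$-Synchronous SGD, a worker contributes at most one gradient per step, and the step is taken once $m$ gradients are available. This is the backup-worker strategy of Chen et al. (2016).

> **Algorithm 1: $m$-Synchronous SGD**
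>
> **Input:** $x^0\in\mathbb R^d$, stepsize $\gamma>0$, and $m\in[n]$. For $k=0,1,\dots$:
>
> 1. Assign $x^k$ to all workers that are currently idle.
> 2. Let $g^k$ be the average of the first $m$ stochastic gradients returned at $x^k$.
> 3. Set $x^{k+1}=x^k-\gamma g^k$, and ignore any further gradients at $x^k$.

Aggregation and updates take no time, and a worker that finishes at the moment of an update counts as idle. Finishing times and tie-breaking do not depend on the samples.

**Time complexities.** In the fixed computation model of Mishchenko et al. (2022), one gradient costs worker $i$ exactly $\tau_i$ seconds, where $\tau_1\le\dots\le\tau_n$. The benchmark in this model is $T_{\rm optimal}=\Theta(T_\star)$, where
$$
\begin{aligned}
T_\star&:=\min_{m\in[n]}\left[\Big(\frac1m\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}\max\Big\{\frac{L\Delta}{\varepsilon},\frac{\sigma^2L\Delta}{m\varepsilon^2}\Big\}\right]\\
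&\phantom{:}=\frac{L\Delta}{\varepsilon}\,\min_{m\in[n]}\frac{\max\{m,\rho\}}{\sum_{i=1}^m1/\tau_i}.
\end{aligned}\tag{1}
$$
Tyurin and Richtárik (2023, Theorems 6.4 and 7.5) justify the name. For $\varepsilon\le c'L\Delta$, with $c'$ a universal constant, every zero-respecting algorithm needs $\Omega(T_\star)$ seconds on some instance, and Rennala SGD needs $\mathcal O(T_\star)$. These results explain why one compares with (1), but none of our proofs uses them.

The same paper (Sections 8 and G) derives the time complexity of minibatch SGD on the $m$ fastest workers. Begunov and Tyurin (2026, Theorem 2.3) discovered that, for the best $m$, this complexity exceeds (1) by at most a logarithmic factor. This is their main theorem, and the one we reprove.

**How much work does the comparison need?** The closest arguments we know are all in their paper.

- The sketch in their Section 2 is short, but assumes $\rho\ge n$, so that both maxima disappear.
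- The complete proof in their Section D removes this assumption by a case analysis of two minimizers.
- Their Section G allows communication times. When these are zero, it compares with a formula containing $\tau_m$ in place of the smaller harmonic mean of $\tau_1,\dots,\tau_m$. Passing to (1) takes a further argument about a minimizer, such as the one in Tyurin et al. (2024).

All three obtain the logarithm from a harmonic sum, and so do we. This device is also standard in the theory of pricing, where it gives $\sum_i v_i\le H_n\max_i iv_i$ for bids $v_1\ge\dots\ge v_n\ge0$ (see, e.g., Guruswami et al., 2005). What we add is a way of applying it that treats both terms of the maximum at once and makes the other steps unnecessary.

### 1.1 Contributions

♠ We prove the near-optimality bound by one summation, for all $n$, $\rho$ and $\{\tau_i\}$, with the explicit factor $H_n$ (Section 2). The standard convergence and timing facts are proved in Section C, so the proof of the theorem is self-contained.

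♣ The same summation gives the exact worst-case gap between the two formulas. For integer $\rho$, it equals $H_{\min\{n,\rho\}}$ after normalization (Section 3).

♦ The corresponding comparison with communication times, previously proved separately, becomes a corollary (Section B).

## 2 Near-Optimality Follows from One Summation

We begin with the textbook iteration bound for minibatch SGD, using the same parameters as Begunov and Tyurin.

**Theorem 2.1** (Iteration Complexity; Ghadimi and Lan, 2013; Lan, 2020). *Let Assumptions 1.1–1.3 hold, fix $m\in[n]$, and set*
$$\gamma=\min\Big\{\frac1{2L},\frac{\varepsilon m}{4L\sigma^2}\Big\},\qquad K=\Big\lceil\frac{16L\Delta}{\varepsilon}\max\Big\{1,\frac\rho m\Big\}\Big\rceil .$$
*Then the iterates of Algorithm 1 satisfy $\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2\le\varepsilon$.*

**Assumption 2.2.** Worker $i$ spends $\tau_i$ seconds on each stochastic gradient, where $0<\tau_1\le\dots\le\tau_n$.

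The next statement is Theorem 2.3 of Begunov and Tyurin (2026), with the constant made explicit.

**Theorem 2.3** (Time Complexity). *In the setting of Theorem 2.1, let Assumption 2.2 hold, and define*
$$t:=\min_{i\in[n]}\Big[\tau_i\max\Big\{1,\frac\rho i\Big\}\Big],\qquad T_{\rm sync}:=\frac{16L\Delta}{\varepsilon}\,t. \tag{2}$$

*(i) If $m$ attains the minimum in (2), then Algorithm 1 finds an $\varepsilon$-stationary point within $T_{\rm sync}$ seconds.*

*(ii) We have $T_{\rm sync}\le16H_nT_\star$. In particular, $T_{\rm sync}=\mathcal O(T_{\rm optimal}\times\log(n+1))$.*

Part (i) holds because every iteration lasts $\tau_m$ seconds; Section C gives the details. The substance of the theorem is part (ii), and its entire proof follows.

**Proof of (ii).** For all $1\le i\le m\le n$, the definition of $t$ gives
$$\frac{t}{\tau_i}\;\le\;\frac{\max\{i,\rho\}}{i}\;\le\;\frac{\max\{m,\rho\}}{i}. \tag{3}$$
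Summing over $i=1,\dots,m$, we get
$$t\;\le\;H_m\,\frac{\max\{m,\rho\}}{\sum_{i=1}^m1/\tau_i}\qquad\text{for every }m\in[n]. \tag{4}$$
The fraction is the one minimized in (1), and $H_m\le H_n\le2\log(n+1)$. ∎

**Why is this proof simpler?** Let $m^*$ and $\bar m$ be the smallest minimizers in (2) and (1), respectively. Besides the harmonic sum, the proof in Section D of Begunov and Tyurin (2026) has four steps:

1. It settles the case $\rho\le1$ separately.
2. For $\rho>1$, it proves $\bar m\le\lceil\rho\rceil\le2\rho$ from the monotonicity of harmonic means.
3. It proves $\bar m\ge\max\{m^*-1,1\}$, distinguishing $m^*\le\rho$ from $m^*>\rho$.
4. It derives the linear bound $\tau_i\ge i\,\tau_{m^*}/(2m^*)$ for $i\le\bar m$.

Step 4 bounds $\max\{i,\rho\}$ by $2\rho$, which requires Steps 1 and 2. It also replaces $t$ by $\tau_{m^*}\rho/m^*$, and Step 3 is needed to recover what this replacement discards.

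In (3), we leave $t$ intact and bound $\max\{i,\rho\}$ by $\max\{m,\rho\}$, which is already the numerator in (1). The resulting bound holds for every $m$, so there is no minimizer to locate. All four steps disappear, along with the two factors of $2$ they cost. Even the ordering of $\{\tau_i\}$ is not used in (4).

## 3 On the Exact Size of the Gap

Summing only the first inequality in (3) gives the best possible constant. Define
$$c_m:=\frac{1}{\max\{m,\rho\}}\sum_{i=1}^m\max\Big\{1,\frac\rho i\Big\},\qquad C(n,\rho):=\max_{m\in[n]}c_m .$$

**Proposition 3.1.** *For all times satisfying Assumption 2.2,*
$$T_{\rm sync}\le16\,C(n,\rho)\,T_\star,$$
*with equality when $\tau_i=\min\{i,\rho\}$. Moreover, with $H_0:=0$,*
$$H_{\min\{n,\lfloor\rho\rfloor\}}\le C(n,\rho)\le H_{\min\{n,\lceil\rho\rceil\}} .$$

The proof is in Section D. At a fixed noise level $\sigma^2/\varepsilon$, the gap therefore stays bounded as workers are added. The order of this upper bound can also be extracted from Step 2 above; the proposition supplies the exact value.

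For $\rho\ge n$, the extremal times are $\tau_i=i$, the example that Begunov and Tyurin give for the necessity of the logarithm. With $v_i=1/\tau_i$, this is the familiar equal-revenue instance from pricing.

## 4 Conclusion

Under fixed computation times, the cost of the best synchronous method bounds the speed of every individual worker. Adding these bounds controls the total speed of the $m$ fastest workers, which is all that enters the optimal time complexity. This proves near-optimality and identifies the worst case. The results of Begunov and Tyurin for random and time-varying speeds are separate theorems, which we do not reprove.

## A Notations

| Notation | Meaning |
|---|---|
| $[n]$ | The set $\{1,\dots,n\}$ |
| $\lVert x\rVert$ | The Euclidean norm |
| $\rho$ | The ratio $\sigma^2/\varepsilon$ |
| $H_m$ | The harmonic number $1+\frac12+\dots+\frac1m$ |
| $\mathcal O,\ \Omega,\ \Theta$ | Upper, lower and two-sided bounds up to universal constants |

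## B Comparison with Communication Times

Suppose that worker $i$ also needs $\kappa_i\ge0$ seconds to transmit a vector. For a minibatched version of Algorithm 1, Begunov and Tyurin (2026, Section B) are led to the quantity
$$T_{\rm det}(j):=\frac{L\Delta}{\varepsilon}\min_{Q\subseteq[n],\,|Q|=j}\max\Big\{\max_{i\in Q}\kappa_i,\ \max\Big\{1,\frac\rho j\Big\}\max_{i\in Q}\tau_i\Big\}.$$

**Corollary B.1.** *For a nonempty set $P\subseteq[n]$, let $a_P:=\max_{i\in P}\max\{\kappa_i,\tau_i\}$ and $A_P:=\sum_{i\in P}1/\tau_i$. Then*
$$\min_{j\in[n]}T_{\rm det}(j)\le H_n\,\frac{L\Delta}{\varepsilon}\max\Big\{a_P,\frac{\rho}{A_P}\Big\}.$$

*Proof.* Apply (4) to the workers in $P$ alone, with $m=|P|$. For some $j$, the set $Q$ of the $j$ fastest workers in $P$ then satisfies
$$\max\Big\{1,\frac\rho j\Big\}\max_{i\in Q}\tau_i\le H_n\frac{\max\{|P|,\rho\}}{A_P}\le H_n\max\Big\{a_P,\frac\rho{A_P}\Big\},$$
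where we used $A_P\ge|P|/a_P$. Also, $\max_{i\in Q}\kappa_i\le a_P\le H_na_P$. ∎

Letting $P$ range over the initial segments of the workers, sorted by $\max\{\kappa_i,\tau_i\}$, gives the deterministic comparison in their Theorem B.4.

## C Proof of Theorems 2.1 and 2.3(i)

*Proof of Theorem 2.1.* This is the usual descent argument. Given the past, $g^k$ is an average of $m$ independent stochastic gradients at $x^k$. It therefore has mean $\nabla f(x^k)$ and variance at most $\sigma^2/m$. By smoothness and the choice of $\gamma$,
$$
\begin{aligned}
\mathbb Ef(x^{k+1})&\le\mathbb Ef(x^k)-\gamma\Big(1-\frac{L\gamma}2\Big)\mathbb E\|\nabla f(x^k)\|^2+\frac{L\gamma^2\sigma^2}{2m}\\
&\le\mathbb Ef(x^k)-\frac\gamma2\,\mathbb E\|\nabla f(x^k)\|^2+\frac{\gamma\varepsilon}8 .
\end{aligned}
$$
Since $1/\gamma\le4L\max\{1,\rho/m\}$, we have $\gamma K\ge4\Delta/\varepsilon$. Telescoping and using $f\ge f^*$ gives
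$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2\le\frac{2\Delta}{\gamma K}+\frac\varepsilon4\le\varepsilon. \qquad ∎$$

*Proof of Theorem 2.3(i).* Suppose that workers $1,\dots,m$ are idle when an iteration begins, as they are initially. They all finish within $\tau_m$ seconds. The iteration cannot end sooner, because any $m$ workers include one with index at least $m$. So it lasts exactly $\tau_m$ seconds and leaves workers $1,\dots,m$ idle again. By induction, this holds for every iteration, and no computation has to be interrupted.

By Theorem 2.1, a point chosen uniformly from $x^0,\dots,x^{K-1}$ is $\varepsilon$-stationary. These points are available after $K-1$ iterations, that is, at time
$$(K-1)\,\tau_m\le\frac{16L\Delta}{\varepsilon}\,\tau_m\max\Big\{1,\frac\rho m\Big\}=T_{\rm sync}. \qquad ∎$$

## D Proof of Proposition 3.1

*Proof.* By (1), (2) and the first inequality in (3),
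$$\frac{T_{\rm sync}}{16\,T_\star}=\max_{m\in[n]}\frac{1}{\max\{m,\rho\}}\sum_{i=1}^m\frac t{\tau_i}\le\max_{m\in[n]}c_m .$$
If $\tau_i=\min\{i,\rho\}$, then $\tau_i\max\{1,\rho/i\}=\rho$ for every $i$. Hence $t/\tau_i=\max\{1,\rho/i\}$ for every $i$, and equality holds.

For $m\le\rho$, we have $c_m=H_m$, which gives the lower bound on $C(n,\rho)$.

For the upper bound, put $r:=\min\{n,\lceil\rho\rceil\}$. If $m\le r$, the second inequality in (3) gives $c_m\le H_m\le H_r$. If $r<m\le n$, then $r\ge\rho$. In this case, $c_m$ and $c_r$ are the averages of the first $m$ and the first $r$ terms of the nonincreasing sequence $\max\{1,\rho/i\}$, so $c_m\le c_r\le H_r$. ∎
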